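# The Memory Cost of a Bayesian Approach to Online Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Lam and Sclaroff (2015) learn the weights of a classifier ensemble by Bayesian updating, with a loss in place of the negative log-likelihood. For a general loss the resulting posterior has no closed form. We determine how much memory this approach needs, up to logarithmic factors, for every regular loss in fixed dimension, convex or not. The answer is a volume entropy of the gradients of the loss. Every learner that attains the rate of stochastic gradient descent, and whose output does not depend on the order of the data, needs this many bits. A matching Bayesian update recovers the entire posterior in total variation. It follows that logarithmic memory suffices exactly for exponential-family losses. With $m$ weak classifiers and $T$ examples, the logistic loss needs $\Theta((\log T)^{m+1})$ bits and the ramp loss needs $T^{m/(m+1)+o(1)}$.

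## 1. Introduction

An online ensemble must choose the weights of its members from examples that arrive one at a time. The usual tool is stochastic gradient descent (SGD). Bai, Lam and Sclaroff (2015) proposed an alternative: multiply a prior by $e^{-\ell(\lambda;z_t)}$ at each step and report the posterior mean. Under regularity conditions this finds the global minimizer, needs no step size, and matches the asymptotic variance of optimally tuned SGD.

The scheme is useful online only if the posterior can be stored compactly. All three of their examples are conjugate exponential families, and they leave the extension to further losses as future work. This raises a basic question. Given a loss, how much memory does a Bayesian learner need to compete with SGD, if it may use any prior, any artificial likelihood and any representation of the posterior?

We answer this question. The starting point is that Bayesian updates commute. SGD can assume that the early examples locate the minimizer, and forget the loss elsewhere. A learner that ignores order must also succeed when later examples move the minimizer, so it must remember the gradient of the risk on a whole neighborhood. We measure this information by a volume entropy $H(\varepsilon)$. The main difficulty is the converse: small volume alone must be turned into a small Bayesian update.

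Our contributions are:

1. We show that every order-invariant learner with root mean squared error $\varepsilon$ needs $H(C\varepsilon)$ bits, whatever the sample size.
2. We construct a Bayesian update that meets this bound, up to logarithmic factors in memory and in $\varepsilon$, and preserves the whole posterior. For smooth losses we also give a distribution-free characterization.
3. We compute the cost for the standard ensemble losses, as shown below. Locally, SGD needs only $O(\log T)$ bits in every row.

| Loss | Bits for mean squared error $O(1/T)$ |
|---|---|
| exponential family | $\Theta(\log T)$, and only in this case |
| exponential (AdaBoost) | $\Theta\big((\log T)^{m+1}/(\log\log T)^m\big)$ |
| logistic | $\Theta\big((\log T)^{m+1}\big)$ |
| squared hinge | $T^{m/(m+3)}$, up to logarithms |
| hinge, ramp | $T^{m/(m+1)}$, up to logarithms |

Section 2 reviews earlier work and Section 3 proves the characterization. Section 4 treats the losses used in boosting, Section 5 treats losses with kinks, and Section 6 concludes.

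## 2. Related work

Posteriors built from losses were studied by Chernozhukov and Hong (2003) and Bissiri et al. (2016). Such posteriors are order-invariant. So is any "lossless" online version, in the sense of Oza and Russell (2001), of a symmetric batch rule.

The Pitman–Koopman–Darmois theorem says that, under regularity conditions, exact sufficient statistics of fixed dimension exist only for exponential families. Related recent work treats exactly order-invariant gradient flows (arXiv:2612.28764) and exact memory states for optimizers (Jenkinson Alvarez, 2026). We require only statistical accuracy, count bits, and quantify the cost outside exponential families. Hayashi and Tan (2018) count bits for approximate sufficient statistics, but their encoder sees the whole sample at once.

Practical summaries of posteriors include polynomial statistics (Huggins et al., 2017), coresets (see Campbell, 2024), and subsampling with control variates (Quiroz et al., 2019). Our update belongs to the last type. What is new is a choice of control variates and sampling probabilities that is nearly optimal among all order-invariant learners, for every regular loss.

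The closest lower bounds concern particular losses on worst-case streams. Andoni et al. (2020) study support vector machines. They append examples so that the minimizer reveals earlier data, an idea that we also use. Li et al. (2023) obtain nearly tight bounds for *evaluating* hinge and $\ell_p$ objectives in fixed dimension. The entropy exponents in Section 5 have the same form as theirs.

Our decomposition lemma uses the weights of Lewis (1978) and a volume estimate in the spirit of Ball (1991). Volume bounds are known to be nearly tight in other problems, including private query release (Hardt and Talwar, 2010) and vector balancing (Dadush et al., 2018).

## 3. The Memory of a Bayesian Recursion

An example is summarized by a vector $z\in[-1,1]^p$, such as the losses or margins of the weak classifiers. The weights $\lambda$ lie in a closed cube $\Lambda\subset\mathbb R^m$. Constants $c,C>0$ may change from line to line. They may depend on the dimensions, the loss, the cubes and the class of distributions, but not on $T$ or $\varepsilon$. We take $T$ to be large.

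### 3.1 Formulation

Write
$$L_T(\lambda)=\sum_{t=1}^T\ell(\lambda;z_t),\qquad R_P(\lambda)=E_P\,\ell(\lambda;z),$$
and let $\lambda_P$ minimize $R_P$ on $\Lambda$. The exact posterior is $p_T\propto e^{-L_T}$ on $\Lambda$. Fix a reference distribution $\mu$.

**Assumption 1 (Regularity).** For $\lambda$ in a convex neighborhood of $\Lambda$, we have $\ell=\ell^+-\ell^-$. The functions $\ell^\pm$ are convex in $\lambda$ and Lipschitz in $(\lambda,z)$, and $E_\mu\ell^\pm$ have Lipschitz gradients.

**Assumption 2 (Nondegeneracy).** The minimizer $\lambda_\mu$ is unique and interior, $R_\mu$ is strongly convex near it, and $\Sigma=\operatorname{Cov}_\mu\nabla\ell(\lambda_\mu;z)$ is positive definite.

Assumption 1 allows both nonconvexity and kinks. At each $\lambda$, the left and right partial derivatives of $\ell^\pm$ are ordered and have equal means. Hence $\nabla\ell(\lambda;z)$ exists for $\mu$-almost every $z$. Put
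$$\psi(\lambda;z)=\nabla\ell(\lambda;z)-\nabla R_\mu(\lambda).$$
For $|f|\le1$, both functions $E_\mu(\ell^++\ell^-)\pm E_\mu[f\ell]$ are convex. Thus $E_\mu[f\ell]$ is semiconvex and semiconcave, and its gradient $E_\mu[f\nabla\ell]$ is $C$-Lipschitz.

Let $\mathcal P_r=\{P:|dP/d\mu-1|\le r\}$. For $P\in\mathcal P_r$, the function $R_P-R_\mu$, its gradient, and the Lipschitz constant of that gradient are all $O(r)$. We always take $r$ small. Under both assumptions it follows that $|\lambda_P-\lambda_\mu|=O(r)$, that $R_P$ is strongly convex on a fixed ball $B_0$ around $\lambda_\mu$, and that
$$c|\lambda-\lambda_P|\le|\nabla R_P(\lambda)|\le C|\lambda-\lambda_P|\qquad(\lambda\in B_0),\tag{1}$$
$$c|\lambda-\lambda_P|^2\le R_P(\lambda)-R_P(\lambda_P)\le C|\lambda-\lambda_P|^2\qquad(\lambda\in\Lambda).\tag{2}$$

A *learner with $S$ bits* has at most $2^S$ states. It updates its state by $Y_t=F_t(Y_{t-1},z_t,\omega)$ and outputs $\hat\lambda=F(Y_T,\omega)$. The seed $\omega$ is independent of the data and is not charged. The maps are arbitrary measurable functions, which may depend on $T$, $\ell$ and $\mu$.

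A learner is *order-invariant* if permuting any input sequence leaves the law of its output unchanged. Any rule computed from a posterior with a product likelihood has this property, however the posterior is stored.

A learner is *$\varepsilon$-accurate in every order* on $\mathcal P$ if $E|\hat\lambda-\lambda_P|^2\le\varepsilon^2$ whenever an i.i.d. sample from $P\in\mathcal P$ is reordered, possibly at random, without knowledge of $\omega$. For an order-invariant learner this is just accuracy on i.i.d. data.

For bounded functions $g_1,\dots,g_k$ and independent $z_1,\dots,z_k\sim\mu$, define
$$\Delta(g_1,\dots,g_k)=\frac1{k!}\,E\big|\det\big(g_i(z_j)\big)\big|,\qquad\Delta(\emptyset)=1.$$
By the zonoid formula of Vitale (1991),
$$\operatorname{vol}\big\{(E_\mu[fg_i])_{i\le k}:|f|\le1\big\}=2^k\Delta(g_1,\dots,g_k).\tag{3}$$
The *volume entropy* of a family $\mathcal G$ is
$$H(\varepsilon;\mathcal G)=\sup_{k\ge0}\ \sup_{g_1,\dots,g_k\in\mathcal G}\ \log\frac{\Delta(g_1,\dots,g_k)}{\varepsilon^k}.$$
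We write $H_U(\varepsilon)$ when $\mathcal G=\{\psi_i(\lambda;\cdot):\lambda\in U,\ i\le m\}$. Hadamard's inequality gives $H_U(\varepsilon)\le C\varepsilon^{-2}$.

We will use one consequence of the multilinearity of the determinant. If each member of $\mathcal G'$ is an integral of members of $\mathcal G$ against a signed measure of total variation at most $a$, then
$$H(a\varepsilon;\mathcal G')\le H(\varepsilon;\mathcal G).\tag{4}$$

### 3.2 A Lower Bound

**Theorem 1.** Under Assumptions 1 and 2, there is a cube $U$ centered at $\lambda_\mu$, with side proportional to $r$, such that the following holds for all $T$ and $\varepsilon$. Every learner that is $\varepsilon$-accurate in every order on $\mathcal P_r$ has
$$S\ge H_U(C\varepsilon).$$

**Proof.** *Step 1: moving the minimizer.* Let $u(z)=\Sigma^{-1}\psi(\lambda_\mu;z)$. Choose $\beta$ proportional to $r$ so that $|\langle b,u\rangle|\le r/2$ whenever $|b|\le\beta$. For such $b$, for $|f|\le1$, and for a small constant $\eta\le r/4$, define the distributions
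$$A_f=(1+2\eta(f-E_\mu f))\mu,\qquad B_b=(1+2\langle b,u\rangle)\mu,\qquad P_{f,b}=\tfrac12(A_f+B_b)\in\mathcal P_r.$$
With $X_f(\lambda)=E_\mu[f\psi(\lambda;z)]$ and $M(\lambda)=E_\mu[\psi(\lambda;z)u^\top]$, we have
$$\nabla R_{P_{f,b}}(\lambda)=\nabla R_\mu(\lambda)+\eta X_f(\lambda)+M(\lambda)b.\tag{5}$$
The map $M$ is Lipschitz and $M(\lambda_\mu)=I$. We can therefore choose $\eta$ and $U\subset B_0$ so that, for all $\lambda\in U$ and all $f$, we have $\|M(\lambda)-I\|\le1/2$ and
$$b_f:=-M(\lambda)^{-1}\big(\nabla R_\mu(\lambda)+\eta X_f(\lambda)\big)\quad\text{satisfies}\quad|b_f|\le\beta/10.$$
Fix $\lambda\in U$ and put $d_f(b)=|\lambda_{P_{f,b}}-\lambda|$. The right side of (5) equals $M(\lambda)(b-b_f)$. By (1), there is a constant $K\ge1$ with
$$|b-b_f|/K\le d_f(b)\le K|b-b_f|.\tag{6}$$

*Step 2: the state determines the gradient.* Let $f$ be random with finite support, and let $N\sim\operatorname{Bin}(T,1/2)$ be independent of it. Feed the learner $N$ examples from $A_f$ and then $T-N$ from $B_b$. Given $f$, this is an i.i.d. sample from $P_{f,b}$ sorted by mixture component.

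Let $W=(Y_N,N,\omega)$, which does not depend on $b$. Let $f'$ be a conditionally independent copy of $f$ given $W$. Define
$$\bar d(b)=E\big[|\hat\lambda-\lambda|\,\big|\,W\big],\qquad e(b)=|\bar d(b)-d_f(b)|,\qquad e'(b)=|\bar d(b)-d_{f'}(b)|.$$
Given $W$, the output is independent of $f$. Accuracy and Jensen's inequality therefore give $E[e(b)^2\mid f]\le\varepsilon^2$. Since $(f',W)$ has the law of $(f,W)$, also $E[e'(b)^2\mid f']\le\varepsilon^2$.

For $\tau=2^{-j}\beta/5$ with $j\ge0$, let $e_\tau$ be the average of $e$ over the ball $B(b_f,2\tau)$. Let $e'_\tau$ be the average of $e'$ over $B(b_{f'},2\tau)$. Both have second moment at most $\varepsilon^2$.

Suppose that $\tau/2<|b_f-b_{f'}|\le\tau$. On the ball $B(b_f,\tau/(8K^2))$, inequality (6) gives $d_f\le\tau/(8K)$ and $d_{f'}\ge3\tau/(8K)$. Hence $e+e'\ge\tau/(4K)$ there. This ball lies in both larger balls, so $e_\tau+e'_\tau\ge c\tau$. By Chebyshev's inequality, the supposed event has probability at most $C\varepsilon^2/\tau^2$. Summing over the scales gives
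$$E|b_f-b_{f'}|\le\varepsilon+\sum_{\tau\ge\varepsilon}C\varepsilon^2/\tau\le C\varepsilon.$$
Consequently
$$E|X_f(\lambda)-X_{f'}(\lambda)|\le C\varepsilon\qquad\text{for every }\lambda\in U.\tag{7}$$

*Step 3: counting.* Fix $g_1,\dots,g_k$ in the family defining $H_U$, with $\Delta>0$. By averaging over shifts, some translate of $2\varepsilon\mathbb Z^k$ has at least $\Delta/\varepsilon^k$ points in the set (3). Choose one function for each such point, and let $f$ be uniform among these functions. Let $X,X'$ be the points corresponding to $f,f'$.

By (7), each $(X_i-X_i')/(2\varepsilon)$ is integer-valued with bounded first absolute moment, so its Shannon entropy is bounded. Moreover,
$$I(X;X')\le I(X;W)=I(X;Y_N\mid N,\omega)\le S\log2.$$
Thus
$$\log(\Delta/\varepsilon^k)\le\operatorname{Ent}(X)=I(X;X')+\operatorname{Ent}(X\mid X')\le S+Ck.$$
Absorb $Ck$ by multiplying $\varepsilon$ by a constant, and take the supremum. ∎

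The theorem needs accuracy only on a small neighborhood of one distribution. Any i.i.d. sample from a mixture can be sorted into two different populations, and an order-invariant learner must do equally well on the sorted sample.

### 3.3 A Matching Bayesian Update

The next lemma turns small volume into a short summary. It splits every function into three parts: one determined by a few counters, one that can be subsampled, and one that can be ignored. We use the convention $0/0=0$.

**Lemma 1.** Let $\nu$ be a finitely supported distribution and $\mathcal G$ a finite family of functions on its support. Compute $H=H(\varepsilon;\mathcal G)$ under $\nu$. There exist $k\le H$ functions $g_1,\dots,g_k\in\mathcal G$ and a function $w\ge0$, with $E_\nu w\le k$ and $\nu(z)w(z)\le1$, such that every $g\in\mathcal G$ can be written as
$$g=\sum_{i=1}^k\alpha_ig_i+h+q.$$
Here $h$ and $q$ have disjoint supports and, for an absolute constant $C$,
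$$\|\alpha\|_1\le C\sqrt{k+1},\qquad|h|\le\varepsilon w,\qquad E_\nu[h^2/w]\le C\varepsilon^2,\qquad E_\nu|q|\le C\varepsilon.$$

**Proof.** For each $g\in\mathcal G$, adjoin a point of mass 1 at which $g$ equals $\varepsilon$ and all other members vanish. The extended functions are linearly independent. In this proof, $\nu$ and all integrals refer to the enlarged measure.

For a set $J$ of $k$ functions and a set $I$ of $k$ points, let $D_{J,I}=|\det(g(z))_{g\in J,z\in I}|$. Expanding along the new points gives
$$\sum_ID_{J,I}\prod_{z\in I}\nu(z)=\sum_{J'\subset J}\Delta(J')\,\varepsilon^{k-|J'|}\le e^H(2\varepsilon)^k,\tag{8}$$
where $\Delta$ refers to the original space.

*Step 1: Lewis weights.* Consider weights $w$ that are positive on the union of the supports of the functions in $J$. Let $G_J(w)=(\int gg'/w)_{g,g'\in J}$. The Cauchy–Binet formula gives
$$\det G_J(w)=\sum_ID_{J,I}^2\prod_{z\in I}\frac{\nu(z)}{w(z)}.\tag{9}$$
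Let $w_J$ minimize $\log\det G_J(w)+\int w$, with $w_J=0$ off that union. Every point of the union belongs to some $I$ with $D_{J,I}>0$. Hence the objective tends to infinity when a weight tends to $0$ or $\infty$, and the minimizer exists. Put $G=G_J(w_J)$ and $Q(J)=\det G$.

Draw $I$ with probability proportional to its term in (9) at $w_J$, and write $g_J(z)=(g(z))_{g\in J}$. Differentiating the objective in $\log w(z)$ yields
$$\nu(z)w_J(z)=\Pr(z\in I)=\nu(z)\,\frac{g_J(z)^\top G^{-1}g_J(z)}{w_J(z)}.\tag{10}$$
It follows that $\int w_J=k$, that $\nu(z)w_J(z)\le1$, and that $|G^{-1/2}g_J(z)|=w_J(z)$. Hadamard's inequality now gives $D_{J,I}\le\sqrt{Q(J)}\prod_{z\in I}w_J(z)$. Applying this to one factor $D_{J,I}$ in (9), and then using (8), we obtain
$$\sqrt{Q(J)}\le e^H(2\varepsilon)^k.\tag{11}$$

*Step 2: greedy selection.* Start from $J=\emptyset$, with $Q(\emptyset)=1$. As long as some $g\notin J$ has $Q(J\cup\{g\})>(2e\varepsilon)^2Q(J)$, add it to $J$. At termination $\sqrt{Q(J)}\ge(2e\varepsilon)^k$, so (11) gives $k\le H$. Set $w=w_J$.

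*Step 3: the decomposition.* Members of $J$ decompose trivially. For $g\notin J$, let $w'=w_{J\cup\{g\}}$. Let $\rho=g-\sum_i\alpha_ig_i$ be the residual after orthogonal projection onto the span of $J$ in $L^2(\nu/w')$. Then
$$Q(J\cup\{g\})=\det G_J(w')\int\rho^2/w'.$$
Define the divergence
$$\mathcal D=\int\big(w'-w+w\log(w/w')\big),$$
whose integrand is nonnegative. By (9), Jensen's inequality, (10), and $\int(w'-w)=1$,
$$\frac{\det G_J(w')}{Q(J)}=E\prod_{z\in I}\frac{w(z)}{w'(z)}\ge\exp\Big(\int w\log\frac w{w'}\Big)=e^{\mathcal D-1}.$$
The stopping rule therefore implies
$$\int\rho^2/w'\le C\varepsilon^2e^{-\mathcal D}.\tag{12}$$
Evaluating $\rho$ at the adjoined points and using Cauchy–Schwarz gives $\varepsilon\|\alpha\|_1\le\int|\rho|\le C\varepsilon\sqrt{k+1}$.

On the set $A=\{w'>4w\}$, the integrand of $\mathcal D$ is at least $w'/3$. So $\int_Aw'\le3\mathcal D$, and (12) gives
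$$\int_A|\rho|\le C\varepsilon\sqrt{\mathcal De^{-\mathcal D}}\le C\varepsilon,\qquad\int_{A^c}\rho^2/w\le C\varepsilon^2.$$
Let $h=\rho$ on $A^c\cap\{|\rho|\le\varepsilon w\}$, let $h=0$ elsewhere, and put $q=\rho-h$. On $A^c$ we have $|q|\le\rho^2/(\varepsilon w)$, so $\int|q|\le C\varepsilon$. Restricting to the original points completes the proof. ∎

Inequality (12) is the essential step. A function that would substantially change the sampling weights must have a correspondingly small residual, or it would have been selected. This is why one weight function serves the entire family.

We now build a likelihood from the lemma. Rescale so that $\Lambda=[0,1]^m$, which affects only constants, and put
$$\bar\ell(\lambda;z)=\ell(\lambda;z)-\ell(0;z)-R_\mu(\lambda)+R_\mu(0).$$
Let $I_j$ be multilinear interpolation in $\lambda$ on the grid of mesh $2^{-j}$, with hat functions $\Phi_{j,x}$, and let $I_{-1}=0$. For $n=\lceil2\log_2T\rceil$, telescoping gives
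$$\bar\ell(\lambda;z)=\sum_{j=0}^n\sum_x2^{-j}\Phi_{j,x}(\lambda)\,g_{j,x}(z)+O(T^{-2}),\qquad g_{j,x}=2^j(\bar\ell-I_{j-1}\bar\ell)(x;\cdot).\tag{13}$$
There are $T^{O(1)}$ coefficients $g_{j,x}$. Each is an average of quotients $2^j(\bar\ell(x;\cdot)-\bar\ell(x';\cdot))$ with $\|x-x'\|_\infty\le2^{-j}$. Thus they are uniformly bounded. Integrating the gradient along segments and using (4) shows that their family $\mathcal G$ has $H(C_0\varepsilon;\mathcal G)\le H_\Lambda(\varepsilon)$ for a constant $C_0$.

Partition $[-1,1]^p$ into cells of side $T^{-4}$, and replace each coefficient by its $\mu$-average on each cell. Cells of mass zero are ignored. This changes each coefficient by $O(T^{-2})$. By Jensen's inequality, it does not increase $\Delta$. Apply Lemma 1 on the cells at scale $C_0\varepsilon_T$, where
$$\varepsilon_T=T^{-1/2}(\log T)^{-3}.$$

---

**Algorithm 1: Compressed Bayesian Update**

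**Input:** the decompositions from Lemma 1, and $\pi(z)=\min\{1,w(z)\log T/T\}$.

**For** $t=1,\dots,T$:

- For each $i\le k$, add $g_i(z_t)$, rounded to a multiple of $T^{-2}$, to a counter $N_i$.
- Independently, with probability $\pi(z_t)$, retain the cell of $z_t$.
- If more than $C(k+1)\log T$ examples have been retained, stop and output the uniform prior.

**Output:** for each coefficient $g=\sum_i\alpha_ig_i+h+q$, set
$$\widehat g=\sum_i\alpha_iN_i+\sum_{t\text{ retained}}h(z_t)/\pi(z_t).$$
Return $\tilde p_T\propto e^{-\tilde L_T}$ and its mean $\hat\lambda$, where
$$\tilde L_T=TR_\mu+\sum_{j,x}2^{-j}\Phi_{j,x}\,\widehat g_{j,x}.$$

---

The function $\tilde L_T$ is a sum over examples of a fixed function of $\lambda$, the example and its coin. Apart from the overflow rule, Algorithm 1 is therefore the update of Bai et al. (2015) with a different artificial likelihood. Its fixed tables belong to the description of the learner and are not counted as memory.

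**Theorem 2.** Suppose that Assumption 1 holds and $H_\Lambda(\varepsilon_T)\le T/\log^5T$. Algorithm 1 is order-invariant and uses $O((1+H_\Lambda(\varepsilon_T))\log^2T)$ bits. Let the data be i.i.d. from any $P$ whose density $dP/d\mu$ is bounded by a given constant.

(a) With probability at least $1-T^{-2}$, for all $\lambda,\lambda'\in\Lambda$,
$$\big|(\tilde L_T-L_T)(\lambda)-(\tilde L_T-L_T)(\lambda')\big|\le\frac{C\,(1+\sqrt T|\lambda-\lambda'|)}{\sqrt{\log T}}.\tag{14}$$

(b) If $P$ satisfies (2), then $E|\hat\lambda-\lambda_P|^2\le C/T$. Moreover, in probability,
$$\|\tilde p_T-p_T\|_{TV}\to0,\qquad\sqrt T\,\big|\hat\lambda-E_{p_T}\lambda\big|\to0.$$

**Proof.** The output depends only on the multiset of examples paired with their coins, which gives order invariance. Each counter and each retained cell takes $O(\log T)$ bits. The expected number retained is $O(k\log T)$. By Chernoff's bound, overflow has probability at most $T^{-3}$ when the constant in the algorithm is large.

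(a) Fix a coefficient $g$, and let $\xi_t$ indicate retention. Including all rounding errors,
$$\widehat g-\sum_tg(z_t)=\sum_t\Big(\frac{\xi_t}{\pi(z_t)}-1\Big)h(z_t)-\sum_tq(z_t)+O(1).$$
The terms of the first sum are independent and centered, and they vanish where $\pi=1$. By Lemma 1, they are bounded by $CT\varepsilon_T/\log T$ and have total variance at most $CT^2\varepsilon_T^2/\log T$. For any fixed $a$, Bernstein's inequality bounds the sum by $CT\varepsilon_T$, except with probability $T^{-a}$.

For the second sum, the disjoint supports give $|q|\le|g-\sum_i\alpha_ig_i|\le C\sqrt{k+1}$. Also $E_P|q|\le C\varepsilon_T$. Chernoff's bound gives
$$\sum_t|q(z_t)|\le CT\varepsilon_T+C\sqrt{k+1}\log T,$$
with the same exceptional probability. By a union bound and $k\le T/\log^5T$,
$$\max_{j,x}\Big|\widehat g_{j,x}-\sum_tg_{j,x}(z_t)\Big|\le C\sqrt T(\log T)^{-3/2}.\tag{15}$$
At each level of (13), the functions $2^{-j}\Phi_{j,x}$ are $C$-Lipschitz and have bounded overlap. Summing over the $O(\log T)$ levels proves (14).

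(b) Put $x=\sqrt T(\lambda-\lambda_P)$, and let $Z(x)$ be $L_T(\lambda)-L_T(\lambda_P)$ minus its mean. The maximal inequality for finite-dimensional Lipschitz classes gives $E\sup_{|x|\le a}|Z(x)|^3\le Ca^3$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

With $c$ from (2), let $V=\sup_x(|Z(x)|-c|x|^2/2)$. Splitting into dyadic shells and using $(y-a)_+\le y^3/a^2$, we get
$$EV\le C+C\sum_{j\ge1}8^j/16^j\le C.$$
On the event (14), subtract from $L_T$ and $\tilde L_T$ their values at $\lambda_P$. Both then lie between $c|x|^2-V-C$ and $C|x|^2+V+C$. Hence both posterior densities of $x$ are at most $Ce^{2V-c|x|^2}$, and their second moments are at most $C(1+V)$. The exceptional event contributes $O(T^{-2})$ to the squared error, so $E|\hat\lambda-\lambda_P|^2\le C/T$.

If in addition $V\le v$, the two unnormalized densities have a common Gaussian envelope and normalizers bounded below. Their ratio is $\exp(O((1+|x|)/\sqrt{\log T}))$. Thus
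$$\int(1+|x|)\,|\tilde p_T-p_T|\le C_v/\sqrt{\log T}.$$
Since $\Pr(V>v)\le C/v$, both limits follow. ∎

Condition (2) allows the risk to have many local minima. The compressed update therefore keeps the global convergence of the exact posterior mean, as well as any limit law of that mean at scale $T^{-1/2}$.

We can now state the characterization. Fix a sufficiently large constant $K_0$. Let $S_T(r)$ be the least memory of an order-invariant learner with mean squared error at most $K_0/T$ on $\mathcal P_r$.

**Theorem 3.** Under Assumptions 1 and 2, there are cubes $U_-\subset U_+$ centered at $\lambda_\mu$, with sides proportional to $r$, such that
$$H_{U_-}\big(CT^{-1/2}\big)\le S_T(r)\le C\big(1+H_{U_+}(\varepsilon_T)\big)\log^6T.$$
Moreover, $S_T(r)=O(\log T)$ for some $r>0$ if and only if the loss locally has the exponential-family form
$$\ell(\lambda;z)=\langle a(\lambda),\phi(z)\rangle+a_0(\lambda)+\phi_0(z),\tag{16}$$
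with $\phi$ finite-dimensional, for $\lambda$ near $\lambda_\mu$ and $\mu$-almost every $z$.

**Proof.** The lower bound is Theorem 1. For the upper bound, choose $U_+$ to contain $U_-$ and every $\lambda_P$ with $P\in\mathcal P_r$, and apply Theorem 2 on $U_+$. If its entropy condition fails, store all examples rounded to $T^{-4}$ instead. This satisfies (14) and takes $O(T\log T)\le CH_{U_+}(\varepsilon_T)\log^6T$ bits.

Form (16) is equivalent to the functions $\psi_i(\lambda;\cdot)$ spanning a finite-dimensional space for $\lambda$ near $\lambda_\mu$. If this fails, then for every $k$ the cube $U_-$ supplies $k$ linearly independent such functions. They have $\Delta>0$, so $H_{U_-}(\varepsilon)\ge k\log(1/\varepsilon)-C_k$. Hence $S_T(r)/\log T\to\infty$.

If (16) holds, take $\phi$ to be a basis chosen among these bounded functions. Then $a$ is Lipschitz. Summing $\phi(z_t)$, rounded to $T^{-2}$, gives (14) with $O(\log T)$ bits, and the proof of Theorem 2(b) applies. ∎

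For comparison, SGD projected onto $B_0$, with steps $1/(ct)$, has mean squared error $O(1/T)$ on $\mathcal P_r$ (Nemirovski et al., 2009). Rounding its iterates to precision $T^{-3}$ preserves this rate, so it needs $O(\log T)$ bits for every loss considered here. A Bayesian learner can match SGD in both rate and memory only for losses of the form (16), which is the form of all three examples of Bai et al. (2015).

### 3.4 Arbitrary Streams

For smooth losses the reference distribution can be removed. Let $H_U^*$ be the supremum of $H_U$ over all reference distributions.

**Theorem 4.** Suppose that $\ell$ is Lipschitz and that $\nabla\ell$ is Lipschitz in $\lambda$, uniformly in $z$.

(a) A deterministic learner with $O((1+H^*_\Lambda(\varepsilon_T))\log^2T)$ bits maintains a weighted set of rounded examples whose weighted loss $\tilde L_T$ satisfies (14) for every input sequence. Its posterior mean is $CT^{-1/2}$-accurate in every order on the distributions satisfying (2).

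(b) If $\mu$ satisfies Assumption 2, there is a cube $U$ around $\lambda_\mu$ such that $\varepsilon$-accuracy in every order on $\{P:\|P-\mu\|_{TV}\le r\}$ requires $H_U^*(C\varepsilon)$ bits.

**Proof.** (a) We use the partial coloring theorem of Lovett and Meka (2015). If $v_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$, then some $x\in[-1,1]^N$ has at least half its coordinates in $\{\pm1\}$ and satisfies $|\langle x,v_j\rangle|\le c_j|v_j|$ for all $j$.

Let $N_0=\lceil16(H_\Lambda^*(\varepsilon_T)+2)\rceil$, and let $\nu$ be a distribution on $N\ge N_0$ points. Apply Lemma 1 at scale $C_0\varepsilon_T$ to the coefficients in (13), centered under $\nu$. Use threshold $0$ for the vectors $\nu,\nu g_1,\dots,\nu g_k$, and threshold $4\sqrt{\log|\mathcal G|}$ for each vector $\nu h$. The hypothesis holds because $k+2\le N/16$.

After changing the sign of $x$ if necessary, $\nu'=(1+x)\nu$ is a distribution on at most $3N/4$ points. Since $\nu(z)w(z)\le1$, we have $|\nu h|^2\le E_\nu[h^2/w]\le C\varepsilon_T^2$. Hence every coefficient, centered or not, satisfies
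$$|E_{\nu'}g-E_\nu g|\le|\langle x,\nu h\rangle|+E_\nu|q|\le C\varepsilon_T\sqrt{\log T}.$$
At most three such steps reduce $2N_0$ points to at most $N_0$.

Now apply the merge-and-reduce scheme of Bentley and Saxe (1980). For each $l$, keep at most one distribution on at most $N_0$ points, representing $2^l$ examples. When two occupy the same level, average them, reduce the average, and move it up one level. Store points and weights to precision $T^{-4}$, preserving total mass. There are $O(\log T)$ levels, which gives the memory bound. The total error in each coefficient is at most $CT\varepsilon_T(\log T)^{3/2}$, which is (15). Then (14) follows as before. The proof of Theorem 2(b) gives the accuracy, because $L_T$ does not depend on the order.

(b) Under the smoothness hypothesis, (1) holds throughout a small total variation ball. For an arbitrary $\nu$, repeat the proof of Theorem 1 with
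$$A_f=(1-2\eta)\mu+2\eta\big(1+\tfrac12(f-E_\nu f)\big)\nu.$$
In (5), the term $\eta X_f$ becomes $\eta(\nabla R_\nu-\nabla R_\mu)+\eta X_f/2$, where $X_f$ is now computed under $\nu$. The new term is $O(\eta)$ and does not depend on $f$. All three steps therefore apply, with $U$ and $C$ independent of $\nu$. Take the supremum over $\nu$. ∎

## 4. A Specific Example

Consider confidence-rated weak classifiers $c_i$ with margins $z_i=yc_i(\mathbf x)\in[-1,1]$, and the ensemble loss $\ell(\lambda;z)=\varphi(\langle\lambda,z\rangle)$. From now on, $\mu$ has a Lebesgue density on $[-1,1]^m$ bounded above and away from zero.

Boosting uses the logistic loss $\varphi(u)=\log(1+e^{-u})$ or the exponential loss $\varphi(u)=e^{-u}$. Both satisfy Assumptions 1 and 2 when $\Lambda$ contains the minimizer in its interior. We first record two general estimates.

**Lemma 2.** Let $\mathcal G$ be uniformly bounded.

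(a) Suppose that, for each $D\ge0$, some space of dimension at most $D$ is within $L^2(\mu)$-distance $\delta_D$ of every member of $\mathcal G$. Then
$$H(\varepsilon;\mathcal G)\le\sum_{j\ge1}\log_+\frac{3\delta_{\lfloor j/2\rfloor}}{\varepsilon\sqrt j}.$$

(b) Suppose that $\sup_{g\in\mathcal G}|E_\mu fg|\ge\eta\|f\|_\infty$ on a $k$-dimensional space of bounded functions $f$. Then $H(\varepsilon;\mathcal G)\ge k\log(\eta/(2k\varepsilon))$.

**Proof.** (a) Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of the Gram matrix of $g_1,\dots,g_k$. Cauchy–Schwarz and Cauchy–Binet give $\Delta^2\le\prod_j\gamma_j/k!$. Since $\sum_{j>D}\gamma_j\le k\delta_D^2$, we have $\gamma_j\le2k\delta_{\lfloor j/2\rfloor}^2/j$. Now use $k^k/k!\le e^k$ and $2e<9$.

(b) View the members of $\mathcal G$ as linear functionals on the given space. Choose $k$ of them whose absolute determinant is at least half the supremum. By Cramer's rule, every other member is a combination of these with coefficients at most 2 in absolute value. Thus $\|f\|_\infty\le(2k/\eta)\max_i|E_\mu fg_i|$, and the set (3) contains $[-\eta/(2k),\eta/(2k)]^k$. ∎

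**Theorem 5.** For the logistic loss, $S_T(r)=\Theta((\log T)^{m+1})$. For the exponential loss, $S_T(r)=\Theta((\log T)^{m+1}/(\log\log T)^m)$.

**Proof.** For the upper bounds, use polynomial statistics as in Huggins et al. (2017). On the relevant interval, $\varphi$ is within $T^{-2}$ of a polynomial of degree $n$. For the logistic loss, which is analytic in a strip, $n=O(\log T)$ suffices. For the exponential loss, Taylor's formula gives $n=O(\log T/\log\log T)$. Keep the sums of the $O(n^m)$ monomials in $z$ of degree at most $n$. Their coefficients are $T^{O(1)}$, so rounding each term to $T^{-C}$ gives (14) with $O(n^m\log T)$ bits.

For the lower bounds, let $U$ be the cube of Theorem 1. Consider the even polynomials $Q$ of degree at most $2n$ with $\int Q\,dz=0$. They form a space of dimension $k\asymp n^m$. Normalize $\|Q\|_\infty=1$ on $[-1,1]^m$, and put
$$F(\lambda)=\int\varphi(\langle\lambda,z\rangle)Q(z)\,dz,\qquad\eta=\max_i\sup_U|\partial_iF|.$$
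If $f$ is $Q$ divided by the density of $\mu$, then $\partial_iF=E_\mu[f\psi_i]$.

The functions $\partial_iF$ are holomorphic and uniformly bounded on a fixed product of complex rectangles containing $U$ and $0$. We use the two-constants theorem: a holomorphic function bounded by 1 on a planar domain, and by $\eta\le1$ on a segment in it, is bounded by $\eta^\kappa$ on any given compact subset, where $\kappa>0$ depends only on these sets. Applying it one coordinate at a time gives $|\nabla F|\le C\eta^\kappa$ on a fixed polydisc around $0$, with a new $\kappa>0$.

Write $\varphi(u)=\sum_ja_ju^j$ near $0$, and let $a_*=\min_{1\le j\le n}|a_{2j}|$. The coefficient of $\lambda^\alpha$ in $F$ is a positive integer times $a_{|\alpha|}\int z^\alpha Q$. Cauchy's estimates therefore give
$$\Big|\int z^\alpha Q\,dz\Big|\le C^n\eta^\kappa/a_*\qquad(|\alpha|\le2n\text{ even}).$$
Standard polynomial inequalities show that the coefficients of $Q$ have absolute sum at most $C^n$, and that $\int Q^2\ge C^{-n}$. Expanding one factor of $Q^2$ yields $\eta^\kappa\ge a_*C^{-n}$.

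For the logistic loss,
$$\varphi(u)=\log2-\frac u2+\sum_{l\ge0}\log\Big(1+\frac{u^2}{\pi^2(2l+1)^2}\Big),$$
so $|a_{2j}|\ge\pi^{-2j}/j$ and $\log(1/\eta)\le Cn$. For the exponential loss, $a_*=1/(2n)!$ and $\log(1/\eta)\le Cn\log n$.

Take $n=\lfloor c\log T\rfloor$ in the first case and $n=\lfloor c\log T/\log\log T\rfloor$ in the second, with $c$ small. Lemma 2(b) gives $H_U(CT^{-1/2})\ge cn^m\log T$, and Theorem 1 completes the proof. ∎

Thus polynomial statistics are memory-optimal for these losses, up to a constant factor, among all order-invariant learners.

## 5. Additional Loss Functions

We next consider $\varphi(u)=(1-u)_+^s$ for an integer $s\ge1$, and the nonconvex ramp loss $\varphi(u)=(1-u)_+-(-u)_+$, for which we set $s=1$. Assumption 1 holds on any cube that avoids the origin, and we take $\Lambda$ to be such a cube.

**Theorem 6.** Suppose that Assumption 2 holds and $\|\lambda_\mu\|_1>1$, so that the hyperplane $\langle\lambda_\mu,z\rangle=1$ crosses the interior of the support. For every small cube $U$ around $\lambda_\mu$, as $\varepsilon\to0$,
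$$H_U(\varepsilon)\asymp\varepsilon^{-2m/(m+2s-1)}.$$
Consequently $S_T(r)=T^{m/(m+2s-1)}$ up to logarithmic factors.

**Proof.** For the upper bound, use piecewise polynomials of degree $s$ on cells of side $\sigma$. They represent $\psi_i(\lambda;\cdot)$ exactly except on cells that meet a kink. Those cells have total volume $O(\sigma)$, and the error there is $O(\sigma^{s-1})$. Hence $\delta_D\le C(1+D)^{-(2s-1)/(2m)}$, and Lemma 2(a) gives the bound.

For the lower bound, let $\theta$ range over a small spherical cap around $\lambda_\mu/|\lambda_\mu|$, and $t$ over a small interval around $1/|\lambda_\mu|$, so that $\theta/t\in U$. With $u=\langle\theta,z\rangle$,
$$\langle\theta,\nabla\ell(\theta/t;z)\rangle=-st^{1-s}\,u\,(t-u)_+^{s-1}.$$
For the ramp loss there is also a term that does not depend on $t$. Every smooth $G$ supported in the interval satisfies
$$G(u)=\frac{(-1)^s}{(s-1)!}\int G^{(s)}(t)(t-u)_+^{s-1}dt,\qquad\int G^{(s)}(t)\,dt=0.$$
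Fix a nonzero smooth function $B$ supported in $[-1,1]$. Put $b=B^{(m)}$ and $b_{\theta,t}(z)=b((\langle\theta,z\rangle-t)/\sigma)$. The choice $G(u)=\sigma^{s-1}b((u-t_0)/\sigma)/u$ has $\int|G^{(s)}|\le C$. Thus the centered version of $\sigma^{s-1}b_{\theta,t_0}$ is an integral of the functions $\psi_i(\lambda;\cdot)$, $\lambda\in U$, with bounded total variation. The extra ramp term integrates to zero.

Choose directions that are $A\sigma$-separated, for a large constant $A$, and offsets that are $2\sigma$-separated. This gives $k\asymp\sigma^{-m}$ functions $b_1,\dots,b_k$, each supported on a slab. Let $\chi\ge0$ be smooth, compactly supported in $(-1,1)^m$, and equal to 1 near a point of the hyperplane $\langle\lambda_\mu,z\rangle=1$. Put $\Gamma_{il}=\int\chi b_ib_l\,dz$. If the cap and the interval are small, then $\Gamma_{ii}\ge c\sigma$.

Slabs with the same direction have disjoint interiors. For directions $\theta,\theta'$ at angle $\alpha$, integrate by parts $m$ times along the unit vector in their plane that is orthogonal to $\theta$. After summing over the offsets for $\theta'$, the absolute entries contribute at most $C\sigma(\sigma/\alpha)^m$ to a row for $\theta$. Summing over the separated directions gives at most $CA^{-m}\sigma$. For large $A$, Gershgorin's theorem therefore yields $\det\Gamma\ge(c\sigma)^k$.

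Let $O$ be a small ball around the origin that misses all slabs. Define $f_l$ by
$$f_l\,d\mu=(\chi b_l-c_l\mathbf 1_O)\,dz,$$
where $c_l=O(\sigma)$ makes the mean zero. The centered functions $\bar b_i$ then satisfy $E_\mu[\bar b_if_l]=\Gamma_{il}$, and $\sum_lf_l^2\le C\sigma^{1-m}$. By Cauchy–Binet and Hadamard's inequality,
$$\det\Gamma=\frac1{k!}E\big[\det(\bar b_i(z_j))\det(f_l(z_j))\big]\le\Delta(\bar b_1,\dots,\bar b_k)\,(C\sigma^{1-m})^{k/2}.$$
Together with (4), this gives $H_U(\varepsilon)\ge k\log(c\sigma^{(m+2s-1)/2}/\varepsilon)$. Choose $\sigma$ so that the argument of the logarithm equals 2. The statement about $S_T(r)$ follows from Theorem 3. ∎

The exponent tends to 1 as $m$ grows. With these losses and many weak classifiers, a Bayesian learner needs nearly as much memory, in exponent, as storing the training set.

## 6. Conclusion

We characterized the memory needed to replace SGD by Bayesian updating. It is governed by the volume entropy of the gradients of the loss, and a combination of counters and subsampling nearly attains it while preserving the posterior. Exponential families are exactly the losses for which order invariance costs no more than a constant factor.

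Our constants depend on the dimension, our learners know the horizon, and the general bounds differ by logarithmic factors. Removing these restrictions is open. It is also open whether the distribution-free bound of Theorem 4 can be attained with exact order invariance.
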